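\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof that Envy Minimization Is Tractable\\
in House Allocation with Extremal Binary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ houses lie on a line and that each of $n\le m$ agents
approves a prefix or a suffix of them. Madathil, Misra and Sethia proved
that the number of envious agents, the maximum envy and the total envy can
each be minimized in polynomial time on such instances. Their proof
kernelizes the instance, splits it in two, and then treats the three
objectives separately. We give one short argument for all three: it is
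enough to solve an assignment problem on each interval of houses. The
argument applies to any sum of a common nondecreasing function of the
agents' envy. We also give short proofs of two of their results on arbitrary
binary preferences. The first two objectives are fixed-parameter tractable
in the number of agent types or house types, and when $m=n$ a single
allocation minimizes all three objectives and maximizes welfare.
\end{abstract}

\section{Introduction}

In \emph{house allocation}, each of $n$ agents must be given a house of her
own from a stock of $m\ge n$ houses. We consider binary preferences, where
every agent approves some set of houses. An agent who does not get an
approved house envies everyone who occupies one. When envy cannot be
avoided, one may try to minimize the number of envious agents, the largest
number of agents envied by any one agent, or the total envy. Following
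\citet{MMS}, we call these problems \textsc{Optimal}, \textsc{Egalitarian}
and \textsc{Utilitarian House Allocation} (OHA, EHA and UHA).

The difficulty lies in choosing which houses to leave vacant, and the right
choice depends on the objective. Take six houses and four agents who all
approve the first three. If all three approved houses are used, one agent
envies three others. If only one is used, three agents envy one agent each.
The first choice is best for OHA and the second for EHA.

In general, OHA and EHA are NP-complete \citep{KMS,MMS}. The central
algorithmic result of \citet{MMS} is that all three problems are solvable in
polynomial time on \emph{extremal} instances, where the houses can be ordered
so that every approval set is a prefix or a suffix. This is the content of
their Theorems 4.1, 5.1 and 6.1.\footnote{All numbering and comparisons
refer to the arXiv version.} Their paper contains many results, and it is
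this one that we take as its main theorem. They remark that the three
objectives call for separate arguments.

\paragraph*{Our Contributions.}
We show that one argument suffices. Table~\ref{tab:compare} compares the two
proofs.

\medskip\noindent\textbf{Extremal Instances.}
Choose an interval $W$ of houses, allocate only inside $W$, and charge each
agent for envy \emph{as if all of $W$ were occupied}. Her charge then depends
only on her own house, so minimizing the total charge is an assignment
problem. The charge never underestimates envy. We show, by one swap and one
slide, that for some $W$ it is exact on an optimal allocation. This proves
the main theorem for all extremal instances (Theorem~\ref{thm:main}). The
only outside tools are standard algorithms for the assignment problem and
for recovering the order of the houses.

\medskip\noindent\textbf{Types and Welfare.}
We add short proofs of two other theorems of \citet{MMS}, both for arbitrary
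binary preferences. OHA and EHA are fixed-parameter tractable in the number
of agent types or house types, and for OHA we need no integer programming
(Theorem~\ref{thm:types}). When $m=n$, every allocation of minimum total
envy also minimizes the other two objectives and maximizes welfare
(Theorem~\ref{thm:welfare}). The main theorem uses neither result. We do not
revisit their remaining results, such as the hardness theorems, the kernels
and the welfare bounds for $m>n$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{2.5cm}p{7.2cm}p{4.6cm}@{}}
\toprule
Step & \citet{MMS} & This paper\\
\midrule
Pre-processing & Expansion lemma; three reduction rules and their safety
 & None\\[2pt]
The two ends & Separate the two sides; guess how they share the houses that
 nobody approves & No separate step\\[2pt]
OHA & Make the occupied houses consecutive; reduce to $m=n$
 & Lemmas~\ref{lem:swap} and~\ref{lem:slide}; one assignment problem per
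 interval\\[2pt]
EHA & Guess the last envious agent and her envy; match the later agents
 & The same proof\\[2pt]
UHA & Establish two normal forms; guess a threshold agent; minimum-cost
 matching & The same proof\\
\bottomrule
\end{tabular}
\caption{The two proofs of tractability on extremal instances.}
\label{tab:compare}
\end{table}

\paragraph*{Related Work.}
\citet{GSV} showed how to decide in polynomial time whether an envy-free
allocation exists, and \citet{KMS} proved that OHA is hard. Extremal
approval profiles were studied in voting by \citet{EL}. \citet{HKR} minimize
envy among welfare-maximizing allocations, and for $m\le n$ they relate this
to the unconstrained problem. \citet{HRS} solve OHA for strict single-peaked
and single-dipped rankings.

The only earlier proof of the main theorem that we know is that of
\citet{MMS}, and we borrow three ideas from it. They enumerate intervals of
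exactly $n$ houses for OHA on reduced instances in which all approval sets
are prefixes. They use swaps to separate the two sides and to normalize
solutions of UHA; our Lemma~\ref{lem:swap} merges these swaps into one.
Finally, our edge costs extend those that they use for UHA when $m=n$. The
new step is to let the interval contain vacant houses and to charge for them
anyway. This handles both ends of the line, and all three objectives, in the
original instance.

Theorem~\ref{thm:welfare} can also be deduced from the theorem of
\citet{Gale} on optimal assignable sets, that is, from the greedy property
of transversal matroids. Our direct proof is the classical alternating-path
argument, and we claim no new technique there.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:interval}
proves the two lemmas. Section~\ref{sec:algorithms} derives the main theorem
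and then treats types. Section~\ref{sec:pof} concerns welfare.

\section{Preliminaries}\label{sec:prelims}

An instance consists of a set $A$ of $n\ge1$ agents, a set $H$ of $m\ge n$
houses, and an approval set $\cP(a)\subseteq H$ for each agent $a$. An
\emph{allocation} is an injection $\Phi\colon A\to H$. The houses in
$\Phi(A)$ are \emph{occupied}, and the others are \emph{vacant}.

\paragraph*{Binary Preferences.}
Agent $a$ is \emph{satisfied} if $\Phi(a)\in\cP(a)$. Let $U(\Phi)$ be the set
of unsatisfied agents. Agent $a$ \emph{envies} $b$ if $a\in U(\Phi)$ and
$\Phi(b)\in\cP(a)$. Her \emph{envy} $\kappa_\Phi(a)$ is the number of agents
she envies. It equals $|\cP(a)\cap\Phi(A)|$ if $a\in U(\Phi)$, and $0$
otherwise.

\paragraph*{Extremal Interval Structure.}
An instance is \emph{extremal} if $H$ has a linear order in which every
$\cP(a)$ is a prefix or a suffix, possibly empty. An \emph{interval} is a set
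of consecutive houses. A set is a prefix or a suffix exactly when both it and
its complement are intervals. Given a family of sets, one can find in
polynomial time an order making all of them intervals, if there is one
\citep{BL}. As in \citet{EL}, we may therefore assume that the order is
given.

\paragraph*{Optimization Objectives.}
Fix a nondecreasing function $g\colon\{0,\dots,m\}\to\mathbb{Z}_{\ge0}$ with
$g(0)=0$, and define
\begin{equation}\label{eq:cost}
 \cost(\Phi)=\sum_{a\in A}g\bigl(\kappa_\Phi(a)\bigr)
 =\sum_{a\in U(\Phi)}g\bigl(|\cP(a)\cap\Phi(A)|\bigr).
\end{equation}

\paragraph*{Computational Questions.}
Given an integer $k\ge0$, each of the three problems is decided by minimizing
\eqref{eq:cost}.
\begin{itemize}
\item OHA asks for an allocation with at most $k$ envious agents. Take
 $g(x)=\min(x,1)$ and test whether the minimum is at most $k$.
\item EHA asks for an allocation with $\max_a\kappa_\Phi(a)\le k$. Take
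 $g(x)=\max(x-k,0)$ and test whether the minimum is $0$. Trying
 $k=0,\dots,n-1$ finds the least possible maximum envy.
\item UHA asks for an allocation with $\sum_a\kappa_\Phi(a)\le k$. Take
 $g(x)=x$ and test whether the minimum is at most $k$.
\end{itemize}

\paragraph*{The Assignment Problem.}
Given a set $W$ with $|W|\ge n$ and nonnegative integer costs $c(a,h)$ on
$A\times W$, an injection $\Phi\colon A\to W$ minimizing
$\sum_a c(a,\Phi(a))$ can be found in polynomial time \citep{Kuhn,Munkres}.

\section{Restricting the Houses to an Interval}\label{sec:interval}

We first use a swap to control who envies whom.

\begin{lemma}\label{lem:swap}
Every extremal instance has a minimum-cost allocation in which
$\cP(a)\subseteq\cP(b)$ whenever $a$ envies $b$.
\end{lemma}

\begin{proof}
Among the minimum-cost allocations, choose $\Phi$ to minimize
$w(\Phi)=\sum_{a\in U(\Phi)}|\cP(a)|$. Suppose that $a$ envies $b$, and
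consider swapping their houses. The set of occupied houses stays the same,
$a$ leaves the set of unsatisfied agents, and only $b$ can enter it. If $b$
does not enter it, or if $\cP(b)\subsetneq\cP(a)$, then the swap lowers $w$
without raising \eqref{eq:cost}, contrary to the choice of $\Phi$.

Hence $b$ does enter, and $\cP(b)$ is not a proper subset of $\cP(a)$. The
first fact says that $\cP(b)$, like $\cP(a)$, contains $\Phi(b)$ and misses
$\Phi(a)$. So both sets are prefixes if $\Phi(b)$ precedes $\Phi(a)$, and
both are suffixes otherwise. They are therefore nested, and the second fact
gives $\cP(a)\subseteq\cP(b)$.
\end{proof}

Next we slide the envied agents away from the ends of the line.

\begin{lemma}\label{lem:slide}
Every extremal instance has a minimum-cost allocation $\Psi$ and an interval
$W\supseteq\Psi(A)$ such that no unsatisfied agent approves a vacant house
of $W$.
\end{lemma}

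\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:swap} and put $U=U(\Phi)$. If $U$ is empty,
take $\Psi=\Phi$ and $W=H$. Otherwise, let $L$ be the longest prefix and $R$
the longest suffix in the family $\{\cP(a):a\in U\}\cup\{\emptyset\}$. An
occupant of $L$ is envied by an agent whose approval set is $L$, so she
approves all of $L$. The same holds for $R$. In particular, the agents of $U$
live outside $L\cup R$. Thus $L\cup R\ne H$, so the prefix $L$ and the suffix
$R$ are disjoint.

Suppose that $L$ has $i$ occupants and $R$ has $j$. Obtain $\Psi$ by moving
the former to the last $i$ houses of $L$ and the latter to the first $j$
houses of $R$. These agents remain satisfied, so $U(\Psi)=U$. For $a\in U$,
the set $\cP(a)$ is a prefix of $L$ or a suffix of $R$, so the number of
occupied houses in it does not grow. By \eqref{eq:cost}, $\Psi$ also has
minimum cost.

The vacant houses of $L$ now form a prefix of $H$, and those of $R$ form a
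suffix. Deleting them from $H$ leaves an interval $W\supseteq\Psi(A)$. Every
vacant house of $W$ lies outside $L\cup R$, so no agent of $U$ approves it.
\end{proof}

Vacant houses inside $W$ cannot be avoided. Suppose that $H=\{1,\dots,5\}$,
two agents approve $\{1,2\}$, and two approve $\{4,5\}$. Then envy-free
allocations exist, and all of them occupy exactly $\{1,2,4,5\}$.

\section{Optimal, Egalitarian and Utilitarian House Allocation}
\label{sec:algorithms}

\subsection{A Polynomial Time Algorithm for Extremal Instances}

\begin{theorem}\label{thm:main}
Given an extremal instance and the values of a nondecreasing function
$g\colon\{0,\dots,m\}\to\mathbb{Z}_{\ge0}$ with $g(0)=0$, an allocation
minimizing $\sum_a g(\kappa_\Phi(a))$ can be found in polynomial time. In
particular, OHA, EHA and UHA are solvable in polynomial time on extremal
instances.
\end{theorem}

\begin{proof}
\textbf{Algorithm.} For each of the at most $m^2$ intervals $W$ with
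$|W|\ge n$, solve the assignment problem on $A\times W$ with costs
\[
 c_W(a,h)=
 \begin{cases}
  0 & \text{if } h\in\cP(a),\\
  g\bigl(|\cP(a)\cap W|\bigr) & \text{otherwise.}
 \end{cases}
\]
Return an assignment of least value among all those found.

\medskip\noindent\textbf{Correctness.} Since $g$ is nondecreasing, every
injection $\Phi\colon A\to W$ satisfies
\begin{equation}\label{eq:charge}
 \sum_{a\in A}c_W(a,\Phi(a))
 =\sum_{a\in U(\Phi)}g\bigl(|\cP(a)\cap W|\bigr)\ \ge\ \cost(\Phi).
\end{equation}
Equality holds for the pair $(\Psi,W)$ of Lemma~\ref{lem:slide}, because
there $\cP(a)\cap W=\cP(a)\cap\Psi(A)$ for all $a\in U(\Psi)$. So the
returned assignment has value at most $\cost(\Psi)$. By \eqref{eq:charge},
its cost is also at most $\cost(\Psi)$, which is the minimum.
\end{proof}

This completes the proof of the main theorem. From here on, the approval
sets are arbitrary.

\subsection{Parameterized Results}

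Agents have the same \emph{type} if they approve the same houses, and houses
have the same type if they are approved by the same agents. Let $n^\star$ and
$m^\star$ be the numbers of agent types and house types. We use the theorem
of \citet{Lenstra}: feasibility of an integer linear program with $p$
variables and encoding length $N$ can be decided in time $f(p)N^{O(1)}$, for
a computable function $f$.

\begin{theorem}\label{thm:types}
With binary preferences, OHA is solvable in time
$2^{\min(n^\star,m^\star)}(n+m)^{O(1)}$, and EHA is fixed-parameter tractable
in each of $n^\star$ and $m^\star$.
\end{theorem}

\begin{proof}
For OHA, take $g(x)=\min(x,1)$ and a minimum-cost allocation $\Psi$. Let $F$
be the set of agents who approve no occupied house, and put
$W=H\setminus\bigcup_{a\in F}\cP(a)$. Then $W\supseteq\Psi(A)$, and an
approval set meets $W$ exactly when it meets $\Psi(A)$. Inequality
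\eqref{eq:charge} holds for arbitrary sets of houses, and it is an equality
for this pair $(\Psi,W)$. So the algorithm of Theorem~\ref{thm:main} works
with the intervals replaced by any family of sets that includes $W$. Since
$F$ is a union of agent types and $W$ is a union of house types, we can list
either $2^{n^\star}$ or $2^{m^\star}$ candidates.

For EHA, the maximum envy is at most $k$ exactly when each agent type either
approves at most $k$ occupied houses or has all its members satisfied. Try
all $2^{n^\star}$ ways of choosing one alternative per type. Let $n_i$ count
the agents of type $i$, let $m_j$ count the houses of type $j$, and let $J_i$
be the set of house types approved by type $i$. As in \citet{MMS}, use an
integer variable $x_{ij}\ge0$ for the number of agents of type $i$ placed in
houses of type $j$. These numbers come from an allocation exactly when
$\sum_jx_{ij}=n_i$ for all $i$ and $\sum_ix_{ij}\le m_j$ for all $j$. For
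each $i$, add the chosen alternative:
\[
 \sum_{i'}\sum_{j\in J_i}x_{i'j}\le k
 \qquad\text{or}\qquad
 \sum_{j\in J_i}x_{ij}=n_i .
\]
Each program has $n^\star m^\star$ variables. A type on either side is
determined by a set of types on the other, so $n^\star\le2^{m^\star}$ and
$m^\star\le2^{n^\star}$. Lenstra's theorem finishes the proof.
\end{proof}

\section{Price of Fairness}\label{sec:pof}

The \emph{welfare} of an allocation is the number of satisfied agents. When
$m=n$, all three envy objectives can be minimized together with no loss of
welfare.

\begin{theorem}\label{thm:welfare}
Suppose that $m=n$ and preferences are binary. Every allocation $\Phi$ of
minimum total envy also minimizes the number of envious agents, minimizes the
maximum envy, and maximizes welfare. Such an allocation can be found in
polynomial time.
\end{theorem}

\begin{proof}
Every house is occupied, so an unsatisfied agent $a$ has envy exactly
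$|\cP(a)|$. Hence the assignment problem with $W=H$ and $g(x)=x$ yields an
allocation of minimum total envy.

Fix $t\ge1$ and let $K=\{a:\kappa_\Phi(a)\ge t\}$. We show that every
allocation has at least $|K|$ agents with envy at least $t$. Call $a$
\emph{good} if $\Phi$ satisfies her and $|\cP(a)|\ge t$. Draw an arc $a\to b$
whenever $\Phi(b)\in\cP(a)$, and let $B$ be the set of agents reachable from
$K$ by a walk with at least one arc.

We claim that every agent in $B$ is good. Otherwise, take a shortest walk
$a_0\to\dots\to a_r$ with $r\ge1$, $a_0\in K$ and $a_r$ not good. Its inner
agents are distinct and good, while its ends are not good. Give
$\Phi(a_{i+1})$ to $a_i$ for each $i<r$, and give $\Phi(a_0)$ to $a_r$ if
$a_r\ne a_0$. The envy of $a_0$ falls by at least $t$, and the inner agents
stay satisfied. The envy of $a_r$ rises by less than $t$, since she was
already unsatisfied or has $|\cP(a_r)|<t$. So the total envy falls, a
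contradiction.

It follows that $B\cap K=\emptyset$. By the definition of $B$, the agents of
$K\cup B$ approve only houses in $\Phi(B)$. Every allocation therefore leaves
at least $|K|$ of them unsatisfied, and each of these has envy at least $t$.

Taking $t=1$ shows that $\Phi$ minimizes the number of envious agents. Taking
$t$ to be the maximum envy of $\Phi$, if this is positive, shows that $\Phi$
minimizes the maximum envy. Finally, in any allocation the welfare and the
number of envious agents add up to $|\{a:\cP(a)\ne\emptyset\}|$, so $\Phi$
maximizes welfare.
\end{proof}

\section{Conclusion}

Charging agents as if a set $W$ of houses were full turns envy minimization
into an assignment problem. What remains is to find a short list of sets $W$,
one of which makes the charge exact on an optimal allocation. For extremal
instances, the intervals form such a list for all three objectives. It would
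be interesting to know which other classes of approval profiles admit a list
of polynomial length.

\end{document}
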